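# Exploding Gradients of Auto-differentiable Ensemble Kalman Filters in Stable Linear-Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auto-differentiable ensemble Kalman filters learn a state-space model by differentiating an ensemble estimate of its log-likelihood. In linear-Gaussian models with a fixed time horizon, this estimate and its gradient converge at the same rate in the ensemble size. We show that they can behave very differently over long horizons. We construct linear-Gaussian models with nilpotent dynamics and i.i.d. observations in which the filter mean is exponentially stable and the log-likelihood estimate grows at most linearly, while its gradient grows exponentially. The examples have large dimension, an ensemble size proportional to the dimension, and no localization. The lower bounds hold with high probability up to exponentially long horizons, and in expectation at all horizons. For the unmodified filter, the separation is proved in a narrow range of ensemble sizes and with a small rate. For a two-block model with small noise parameters and sufficient inflation, we identify the rate and locate the transition at an ensemble size of 3/2 times the state dimension.

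## 1 Introduction

The ensemble Kalman filter (EnKF) estimates the hidden state of a dynamical system using $N$ interacting particles. It also gives an estimate $\mathcal L_{\rm EnKF}(\theta)$ of the log-likelihood $\mathcal L(\theta)$ of $T$ observations. The auto-differentiable EnKF (AD-EnKF) of Chen, Sanz-Alonso and Willett [1] learns $\theta$ by differentiating this estimate with the random numbers held fixed. For linear-Gaussian models, Theorems 3.1 and 3.2 of [1] bound the $L^p$ errors of the estimate and of its gradient by $cN^{-1/2}$, where $c$ may depend on the model, the data and $T$.

This paper asks whether the gradient remains as well behaved as the likelihood when $T$ grows. The authors of [1] mention exploding gradients as a possibility, by analogy with recurrent networks. One would expect explosion if the dynamics were chaotic or the filter diverged. We show that it can occur when neither is the case.

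The source of the instability is the analysis step. A precise observation makes the ensemble of every variable nearly orthogonal to the ensemble of the observed variables. The dynamics then move some of those variables into the observed position, and the operation repeats. This is a nonlinear random iteration on subspaces of $\mathbb R^{N-1}$. It can expand perturbations even though the particles remain bounded in every fixed moment.

### 1.1 Contributions

- For the unmodified EnKF, we exhibit nilpotent models and a narrow range of ensemble sizes, proportional to a large dimension, in which the filter is stable and the gradient explodes (Theorem 3.1).
- For a two-block model with small noise parameters and sufficient inflation, we give matching upper and lower exponential rates. Explosion occurs with more particles than state variables, and its rate does not depend on the inflation factor (Theorem 3.2).
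- In the explosive regimes, the computed objective has exponentially many local maxima with high probability, while the true log-likelihood has one (Corollary 3.3).
- If the whole state is observed with identity noise covariance and the dynamics are a linear contraction, explosion is impossible at every ensemble size (Proposition 3.4).

### 1.2 Related Work

Crisan, Del Moral, Jasra and Ruzayqat [2] bound the log-likelihood error of the continuous-time filter by $C(\sqrt{T/N}+T/N)$, for large $N$, stable dynamics and isotropic full observations. The long-time behavior of discrete linear EnKFs is studied in [3, 4, 5]. Ramassamy, Zhang, Gürol and Gratton [6] learn inflation within AD-EnKF and analyze the large-ensemble limit of the objective. Our results concern the pathwise derivative at finite ensemble size.

Kelly, Majda and Tong [7] prove that an EnKF can diverge to infinity for dissipative nonlinear dynamics. In our examples the filter does not diverge.

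Exploding sensitivities of chaotic models are well known [8]. The accompanying rough objectives, and the contrast between pathwise and score-function gradients, are discussed in [9, 10]. Corollary 3.3 uses that contrast. To our knowledge, gradient explosion has not previously been proved for a stable EnKF in a linear-Gaussian model. Our proofs use the standard ensemble-space form of the analysis step [11].

### Outline

Section 2 introduces the filter and the examples. Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

### Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|U\|_p=(\mathbb E|U|^p)^{1/p}$. A dot denotes $\partial_\theta$ with the random numbers fixed. If $U$ has full row rank, $U^\dagger=U^\top(UU^\top)^{-1}$. The data are fixed, and probabilities refer to the randomness of the filter.

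## 2 Problem Formulation

### 2.1 Setting

Consider a model with a scalar parameter,
$$x_t=Ax_{t-1}+S_\theta\xi_t,\qquad y_t=Hx_t+R^{1/2}\eta_t,$$
where $x_0,\xi_t,\eta_t$ are independent standard Gaussian vectors and $R\succ0$. Starting from $N$ independent copies of $x_0$, the EnKF computes
$$\widehat x_t^{\,i}=Ax_{t-1}^i+S_\theta\xi_t^i,\qquad x_t^i=\widehat x_t^{\,i}+K_t(y_t+\gamma_t^i-H\widehat x_t^{\,i}),\qquad \gamma_t^i\sim\mathcal N(0,R).$$
Let $m_t$ and $\widehat C_t$ be the sample mean and covariance of the forecast particles, the latter normalized by $N-1$. Then
$$\Sigma_t=H\widehat C_tH^\top+R,\qquad K_t=\widehat C_tH^\top\Sigma_t^{-1},\qquad \mathcal L_{\rm EnKF}=\sum_{t=1}^T\log\mathcal N(y_t;Hm_t,\Sigma_t).$$
This is Algorithm 3.1 of [1]. By *inflation* $\lambda\ge1$ we mean that the deviations of the particles from their mean are multiplied by $\lambda$ before each forecast step; compare [12].

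### 2.2 Two Nilpotent Models

The *two-block model* has state $(u,v)\in\mathbb R^k\times\mathbb R^k$:
$$u_t=v_{t-1}+\theta\xi_t^u,\qquad v_t=\xi_t^v,\qquad y_t^u=u_t+\rho\,\eta_t^u.\tag{2.1}$$
The *delay model* adds blocks $z^0,\dots,z^\ell\in\mathbb R^k$ and a weak observation of the last one:
$$z_t^0=\xi_t^z,\qquad z_t^j=z_{t-1}^{j-1}\quad(1\le j\le\ell),\qquad y_t^z=\epsilon z_t^\ell+\eta_t^z.\tag{2.2}$$

In both models $A$ is nilpotent. Rescaling the blocks makes $\|A\|$ arbitrarily small without changing either likelihood. The observations are i.i.d., and
$$\mathcal L(\theta)=\sum_{t=1}^T\log\mathcal N\big(y_t^u;0,(1+\rho^2+\theta^2)I\big)+\text{const}.$$
This function is unimodal on $\theta\ge0$. We set
$$n=N-1,\qquad \nu=n/k,\qquad \mathcal D_T=\sum_{t=1}^T(k+|y_t|^2).$$
For typical data, $\mathcal D_T$ is of order $kT$.

## 3 Long-Time Behavior of the Log-likelihood and its Gradient

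Let $\Phi_{s,t}=A(I-K_{t-1}H)\cdots A(I-K_sH)$. This matrix propagates a translation of the forecast ensemble from time $s$ to time $t$. We consider two properties. Their constants are independent of $k$, $N$, $T$, $\theta$ and the data, within the ranges stated in each theorem.

**Stability (S).** For every $p\ge1$ and $k\ge k_0(p)$, all $s\le t$ and every vector $h$,
$$\|\Phi_{s,t}h\|_p\le C_pe^{-c(t-s)}|h|,\qquad \sum_{t=1}^T\|m_t\|_p^2\le C_p\mathcal D_T,\qquad \|\mathcal L_{\rm EnKF}\|_p\le C_p\mathcal D_T.$$

**Explosion (E$_\Lambda$).** For $k\ge k_0$, $T\ge2$, $\alpha\in(0,1)$ and every real number $b$,
$$\mathbb P\Big(|\partial_\theta\mathcal L_{\rm EnKF}-b|\ge c\,\alpha^2N^{-1/2}e^{\Lambda T}\Big)\ge(1-\alpha)(1-e^{-cN})^T.$$

### 3.1 The Unmodified Filter

**Theorem 3.1.** *There exist an integer $\ell$, positive numbers $\epsilon,\rho,\theta_0,\Lambda$, and $3<\nu_1<\nu_2$ with the following property. In the delay model without inflation, (S) and (E$_\Lambda$) both hold for $\nu\in[\nu_1,\nu_2]$ and $\theta\in[0,\theta_0]$.*

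Every sufficiently large $N$ is covered by some $k$. Taking $b=\partial_\theta\mathcal L$, we obtain, for large $k$ and all $T\ge2$,
$$\|\mathcal L_{\rm EnKF}-\mathcal L\|_p\le C_p\mathcal D_T,\qquad \mathbb E|\partial_\theta\mathcal L_{\rm EnKF}-\partial_\theta\mathcal L|\ge cN^{-1/2}e^{\Lambda T/2}.$$
Thus the constant in [1, Theorem 3.2] cannot be made subexponential in $T$, even for nilpotent dynamics and ensemble sizes at which the filter is stable. For $T\ll e^{cN}$, explosion occurs in typical runs.

The idea is as follows. In the two-block model, one step multiplies the squared size of a mean perturbation by about $1/(\nu-2)$, and that of a subspace perturbation by about $2/(\nu-1)$. Both factors equal one at $\nu=3$. The weak observation breaks this tie. Its ensemble accumulates sensitivity while traveling through the delay, and the perturbed observations feed that sensitivity back. For a long delay, this effect exceeds the effect on the mean. The proof is in Appendix D. It is perturbative, and the resulting $\Lambda$ and $\nu_2-\nu_1$ are very small.

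### 3.2 Inflation and the Sharp Rate

**Theorem 3.2.** *Fix $\nu_0>2$, an inflation factor $\lambda\ge1$ with $\lambda^2(\nu_0-2)>1$, and $\delta_0>0$. Put*
$$\Lambda_0=\tfrac12\log\frac2{\nu_0-1}.$$
*There is $\theta_0>0$ such that the following hold in the two-block model for each fixed $\rho\in(0,\theta_0]$, all $\theta\in[0,\theta_0]$ and $|\nu-\nu_0|\le\theta_0$.*

1. *Properties (S) and (E$_{\Lambda_0-\delta_0}$) hold.*
2. *For $k\ge k_0$ and $\alpha\in(0,1)$, with probability at least $1-\alpha-Te^{-cN}$,*
$$|\partial_\theta\mathcal L_{\rm EnKF}|\le C\alpha^{-1}\sqrt N\,\mathcal D_T\,e^{T\max\{\Lambda_0+\delta_0,\,0\}}.$$

The state dimension is $d_x=2k$. For small noise parameters and $T\ll e^{cN}$, the gradient therefore changes from exponential to at most polynomial growth as $N/d_x$ crosses $3/2$. For example, $N\approx1.45\,d_x$ and $\lambda=1.06$ give a stable filter whose gradient grows by about $2.6\%$ per step. Inflation stabilizes the mean by reducing the gain, but rescaling an ensemble does not change its row space. The proof is in Appendix E.

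### 3.3 Consequences for Learning

**Corollary 3.3.** *Consider the setting of Theorem 3.1, or that of Theorem 3.2 with $\Lambda=\Lambda_0-\delta_0>0$, and let $k$ be large and $T\ge2$.*

1. *With probability at least $1-4\alpha-2Te^{-cN}$, the function $\theta\mapsto\mathcal L_{\rm EnKF}(\theta)$, computed with common random numbers, has at least $c\alpha^3e^{\Lambda T}/(\sqrt N\mathcal D_T)$ local maxima on $[0,\theta_0]$.*
2. *For $0<\theta\le\theta_0$, we have $|\mathbb E\,\partial_\theta\mathcal L_{\rm EnKF}|\le C\theta^{-1}\sqrt{kNT}\,\mathcal D_T$.*

By the second statement, the exponential error is variance rather than bias. Our last result gives a setting in which explosion cannot occur.

**Proposition 3.4.** *Let $H=R=I$, let $A=A_\theta$ and $S_\theta$ be differentiable, and suppose $\|A_\theta\|<1$. For every dimension and every $N\ge2$, the unmodified filter satisfies*
$$\mathbb E|\partial_\theta\mathcal L_{\rm EnKF}|\le C\sum_{t=1}^T(1+|y_t|^2),$$
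*with $C$ independent of $T$ and the data.*

Both results are proved in Appendix F.

## 4 Conclusions and Future Directions

Stability of the dynamics, the filter mean and the likelihood estimate does not guarantee stability of the AD-EnKF gradient. The truncated backpropagation proposed in [1] therefore has a role even in linear models with finite memory.

Several questions remain. We have not proved an almost sure growth rate as $T\to\infty$ at fixed $N$. We do not know how wide the range in Theorem 3.1 can be made. Localized and square-root filters are not covered by our analysis.

## Appendices

**Notation.** Appendices A–C treat the delay model without inflation, with $\ell\ge1$ and $\epsilon\ge0$. The ratio $\nu$ lies in a fixed compact subset of $(2,\infty)$, and
$$a=\frac1{\nu-1},\qquad q=1-a,\qquad g=\frac aq=\frac1{\nu-2}.$$
Parameters are chosen in this order: $\ell$; a small $\epsilon$; a small tolerance $\delta$; small $\rho$ and $\theta_0$; a large $n$.

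The constants $c,C$ now depend only on the range of $\nu$, and $C_\ell$ may also depend on $\ell$. Primed constants may depend on all the fixed parameters, but not on $n$, $\theta$, time or the data. An event holds *with overwhelming probability* (w.o.p.) if its conditional probability given the past is at least $1-e^{-c'n}$.

## A Preliminaries

Call a matrix *standard* if its entries are i.i.d. $\mathcal N(0,1/n)$. Choose $O\in\mathbb R^{N\times n}$ with orthonormal columns orthogonal to $(1,\dots,1)$, and put $X_t=n^{-1/2}[\widehat x_t^{\,1},\dots,\widehat x_t^{\,N}]O$. Then $\widehat C_t=X_tX_t^\top$. The same operation turns arrays of standard Gaussian noise into standard matrices. These are independent of the ensemble averages of the noise, which we denote by bars.

The analysis step maps $X_t$ to $X_tW_t$, where
$$W_t=I+(HX_t)^\top\Sigma_t^{-1}(R^{1/2}G_t-HX_t).\tag{A.1}$$
Here $G_t$ is standard, and we call its lower $k\times n$ block $\Gamma_t$. Let $U_t,V_t,Y_t^j$ be the blocks of $X_t$ corresponding to $u,v,z^j$. With $W_0=I$,
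$$U_{t+1}=V_tW_t+\theta\Xi_{t+1},\qquad Y_{t+1}^{j+1}=Y_t^jW_t.\tag{A.2}$$
The mean satisfies
$$m_{t+1}=A(I-K_tH)m_t+AK_t(y_t+\bar\gamma_t)+S_\theta\bar\xi_{t+1}.\tag{A.3}$$

Step $t$ uses the independent standard matrices $\omega_t=(V_t,G_t,\Xi_{t+1},Y_{t+1}^0)$. We include the blocks of the initial ensemble in $\omega_0$. The matrices $U_t,Y_t^j$ and their derivatives are measurable with respect to $\mathcal F_t=\sigma(\omega_0,\dots,\omega_{t-1})$.

Writing $\mathcal Y=R^{-1/2}HX$, we have $W=I+\mathcal Y^\top(I+\mathcal Y\mathcal Y^\top)^{-1}(G-\mathcal Y)$. Hence, always,
$$\|W\|\le1+\|G\|,\qquad \|(HX)^\top\Sigma^{-1}\|\le\rho^{-1}.\tag{A.4}$$

**Lemma A.1.** *Let $B,M$ be deterministic. Each of the following holds w.o.p.*

1. *A standard matrix $G$ with both dimensions at most $n$ satisfies $\|G\|\le3$ and*
$$|\langle B,G\rangle|\le\delta|B|,\qquad \big||BGM|^2-n^{-1}|B|^2|M|^2\big|\le\delta\|B\|^2|M|^2.$$
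2. *A standard $k\times(n-k)$ matrix satisfies*
$$s_{\min}(G)\ge\sqrt{1-1/\nu}-\sqrt{1/\nu}-\delta,\qquad \big|n^{-1}|G^\dagger|^2-g\big|\le\delta.$$
3. *A uniformly distributed orthogonal projection $F$ of rank $f(n-k)$ on $\mathbb R^{n-k}$ satisfies*
$$\big||BF|^2-f|B|^2\big|\le\delta|B|^2,\qquad |BFM|^2\le f^2|BM|^2+\tfrac Cn|B|^2|M|^2+\delta\|B\|^2|M|^2.$$

*Proof.* The singular value bounds are in [13]. A $1$-Lipschitz function of a standard matrix, or of a Haar matrix in $SO(n-k)$, deviates from its mean by more than $\delta$ with probability at most $2e^{-cn\delta^2}$ [13, 14].

Part 1 follows by applying this to $\langle B,G\rangle$ and $|BGM|$. For part 2, apply it to $n^{-1}\sum_i\min\{s_i(G)^{-2},C\}$, whose mean is $g+o(1)$ by the Marchenko–Pastur law. For part 3, invariance gives $\mathbb EF=fI$ and
$$\mathbb E|BFM|^2=\mathbb E[F_{11}F_{22}]\,|BM|^2+\mathbb E[F_{12}^2]\big(|BM|^2+|B|^2|M|^2\big).$$
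The first coefficient is at most $f^2$, since $\operatorname{tr}F$ is constant. The second is at most $1/(n-k-1)$. Concentration completes the proof. ∎

A step is *tame* if its standard matrices have operator norm at most 3. Put $c_0=\frac14\min_\nu(\sqrt{1-1/\nu}-\sqrt{1/\nu})$. Time $t$ is *regular* if
$$\|U_t\|\le15,\qquad s_{\min}(U_t)\ge c_0,\qquad \|Y_t^j\|\le3\cdot4^j\quad(0\le j\le\ell).$$

**Lemma A.2.** *Time 1 is regular w.o.p. A regular time is followed by a regular time w.o.p. Whatever the state at time $s$, time $s+\ell+2$ is regular w.o.p. given $\mathcal F_s$.*

*Proof.* The claim for time 1 follows from Lemma A.1. By (A.2) and (A.4), the upper bounds are preserved by a tame step and restored by $\ell+1$ tame steps.

Suppose they hold at time $t$. A unit vector $x\in\ker U_t$ has $|\mathcal Yx|\le C_\ell\epsilon$, so $|W_t^\top x-x|\le1/2$ when $\|G_t\|\le3$. Thus $W_t$ has at least $n-k$ singular values that are at least $1/2$. Since $V_t$ is independent of $W_t$, Lemma A.1 gives $s_{\min}(U_{t+1})\ge\frac12(4c_0-\delta)-3\theta\ge c_0$ w.o.p. ∎

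**The limiting step.** At a regular time, let $P=U^\dagger U$, $Q=I-P$ and $B_j=Y^jQ$. Put $\rho=0$ in (A.1), and subtract $\epsilon Y^\ell U^\dagger$ times the first block row of $HX$ from the second. This makes $\Sigma$ block diagonal and gives
$$W=Q(I+D),\qquad D=\epsilon B_\ell^\top(I+\epsilon^2B_\ell B_\ell^\top)^{-1}(\Gamma-\epsilon B_\ell).\tag{A.5}$$
The *limiting step* starts from the actual state and its actual derivative. It uses (A.5) and omits $\theta\Xi$ from the new $U$, but keeps $\Xi$ in its derivative.

At a regular time, $\|\Sigma^{-1}\|\le C$ uniformly in $\rho\in[0,1]$. All matrices considered below are built from finitely many sums, products and inverses whose operator norms are at most $C_\ell$ w.o.p. By the product rule, passing to the limiting step changes them by at most $C_\ell(\rho+\theta)$ in operator norm. It changes their derivatives by at most $C_\ell(\rho+\theta)(n+|\dot X|^2)^{1/2}$ in Frobenius norm. We absorb these errors into $\delta$.

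## B Growth of the Sensitivity

At a regular time, define
$$Z=P\dot P=U^\dagger\dot UQ,\qquad E=n+|Z|^2,\qquad \mathcal E=n+|\dot X|^2,$$
$$J_j=\dot B_jQ,\qquad \tau_j=n^{-1}|B_j|^2,\qquad b_j=|B_jZ^\top|^2.$$
Then $Z=PZQ$, $\dot P=Z+Z^\top$ and $E\le C\mathcal E$. Differentiating $B_j=B_jQ$ gives
$$\dot B_j=J_j-B_jZ^\top,\qquad |\dot B_j|^2=|J_j|^2+b_j.\tag{B.1}$$
A superscript $+$ denotes the next time. Put $\varepsilon_*=C_\ell\epsilon+\delta$ and $\kappa=1-2a+g(1-1/\nu)$. Since $g(1-1/\nu)\ge a$, we have $\kappa\ge q>0$.

**Lemma B.1.** *At a regular time, w.o.p., $c\le\tau_0^+\le C$, $b_0^+\le9E^+$, and for $0\le j<\ell$,*
$$|E^+-2aE-\kappa n|\le\varepsilon_*\mathcal E,\tag{B.2}$$
$$|\tau_{j+1}^+-q\tau_j|\le\varepsilon_*,\tag{B.3}$$
$$|J_{j+1}^+|^2\ge q|J_j|^2+c\tau_jE-\varepsilon_*\mathcal E,\tag{B.4}$$
$$b_{j+1}^+\le aq\,b_j+C\tau_jE+\varepsilon_*\mathcal E,\tag{B.5}$$
$$|\dot W|\le2\sqrt E+\varepsilon_*\sqrt{\mathcal E},\qquad |\partial_\theta(U^+U^{+\top})|\ge c\sqrt E-\varepsilon_*\sqrt{\mathcal E}.\tag{B.6}$$
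*Moreover,*
$$E^+\ge2aE+\epsilon^2\big(c|J_\ell|^2-Cb_\ell-C\tau_\ell E\big)-(C_\ell\epsilon^3+\delta)\mathcal E.\tag{B.7}$$

*Proof.* We work with the limiting step. The symbol $\approx$ denotes equality w.o.p. up to an arbitrarily small multiple of $\mathcal E$, obtained from Lemma A.1.

*Leading order.* Since $\|D\|\le C_\ell\epsilon$ and $|\dot D|\le C_\ell\epsilon\sqrt{\mathcal E}$, it suffices to prove (B.2)–(B.6) with $D=0$. Then $\dot W=-Z-Z^\top$, which gives the first part of (B.6).

Put $\tilde U=VQ$, $\tilde P=\tilde U^\dagger\tilde U$, $F=Q-\tilde P$ and $\tilde Q=P+F$. The projections $\tilde P$ and $F$ are uniformly distributed in the range of $Q$, with relative ranks $a$ and $q$. The matrices $VP$, $VQ$ and $\Xi$ are independent, and $VZ$ involves only $VP$. We have $\dot U^+=\Xi-VZ-\tilde UZ^\top$, so
$$Z^+=\tilde Z+\tilde U^\dagger\Xi\tilde Q,\qquad \tilde Z=-\tilde PZ^\top-\tilde U^\dagger VZF.\tag{B.8}$$
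The two terms of $\tilde Z$ are orthogonal. Therefore
$$|\tilde Z|^2\approx a|Z|^2+gq|Z|^2=2a|Z|^2,\qquad |Z^+|^2\approx|\tilde Z|^2+g(n-k).$$
This proves (B.2).

Write $B=B_j$, $J=J_j$, $B^+=B_{j+1}^+$ and $J^+=J_{j+1}^+$. Then $B^+=B\tilde Q=BF$, which gives (B.3). Also $J^+=\dot B\tilde Q-BZ^+$, whence
$$J^+F=JF-B\tilde U^\dagger(\Xi-VZ)F,$$
$$|J^+F|^2\approx q|J|^2+n^{-1}|B\tilde U^\dagger|^2\big(|F|^2+|ZF|^2\big).$$
Here $9|B\tilde U^\dagger|^2\ge|B\tilde P|^2\ge\frac a2n\tau_j$ and $|F|^2+|ZF|^2\ge cE$ w.o.p. This proves (B.4). Similarly,
$$b_{j+1}^+=|\tilde U^\dagger(\Xi-VZ)FB^\top|^2\approx g\big(|BF|^2+|BFZ^\top|^2\big).$$
Lemma A.1(3) and $gq^2=aq$ give (B.5). The claims for $j=0$ hold because the new $Y^0$ is standard and independent of $U^+$.

Next, $\partial_\theta(U^+U^{+\top})=M+M^\top$ with $M=(\Xi-VZ)\tilde U^\top$. Given $\tilde U$, the rows of $M$ are i.i.d. centered Gaussians, so w.o.p.
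$$\mathbb E\big[|M+M^\top|^2\,\big|\,\tilde U\big]=\frac{2(k+1)}n\big(|\tilde U|^2+|Z\tilde U^\top|^2\big)\ge cE.$$
The function $|M+M^\top|$ is $C\sqrt E$-Lipschitz in $(\Xi,VP)$. Concentration gives the second part of (B.6).

*Second order.* Restore $D$, and write $B=B_\ell$ and $J=J_\ell$. Let $Z^\circ$ be the value of $Z^+$ when $\Xi$ is omitted from $\dot U^+$. Independence of $\Xi$ gives
$$|Z^+|^2\ge|Z^\circ|^2+(g-C_\ell\epsilon)(n-k)-\delta\mathcal E.$$
Since $\kappa>C_\ell\epsilon$, it remains to bound $|Z^\circ|^2-|\tilde Z|^2$ from below.

The new row projection is
$$P^+=(I+D)^\top\tilde P\big[\tilde Q+\tilde P(I+D)(I+D)^\top\tilde P\big]^{-1}\tilde P(I+D).$$
With $D_1=B^\top\Gamma$, we have $D=\epsilon D_1-\epsilon^2B^\top B+O_\ell(\epsilon^3)$. A Neumann expansion gives
$$P^+=\tilde P+\epsilon P_1+\epsilon^2P_2+O_\ell(\epsilon^3),\qquad P_1=\tilde PD_1\tilde Q+\tilde QD_1^\top\tilde P.$$
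The matrix $P_2$ is a fixed linear combination of products. Apart from factors $\tilde P$ and $\tilde Q$, each product contains either two factors from $\{D_1,D_1^\top\}$ or one factor $B^\top B$.

Differentiate, using $\Delta=\tilde Z+\tilde Z^\top$ as the derivative of $\tilde P$. The derivative of the remainder has Frobenius norm at most $C_\ell\epsilon^3\sqrt{\mathcal E}$, so
$$2|Z^\circ|^2=2|\tilde Z|^2+2\epsilon\langle\Delta,\dot P_1\rangle+\epsilon^2\big(|\dot P_1|^2+2\langle\Delta,\dot P_2\rangle\big)+O_\ell(\epsilon^3\mathcal E).\tag{B.9}$$
The quantity $\langle\Delta,\dot P_1\rangle$ is linear in $\Gamma$, with a coefficient of norm at most $C_\ell\mathcal E$. Hence it is $\approx0$.

Set $\mathcal K=|B\Delta|^2+|D_1\Delta|^2+|\Delta D_1|^2$. By (B.8),
$$|B\tilde Z|^2=|B\tilde PZ^\top|^2+|B\tilde U^\dagger VZF|^2,\qquad |B\tilde Z^\top|\le C|BFZ^\top|.$$
In addition, $|\Delta D_1|\le3|B\Delta|$ and $|D_1\Delta|^2\approx\tau_\ell|\Delta|^2$. Lemma A.1 therefore gives
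$$\mathcal K\le C(b_\ell+\tau_\ell E)+\delta\mathcal E.\tag{B.10}$$

We claim that, with an absolute constant,
$$|\langle\Delta,\dot P_2\rangle|\le C\mathcal K+C|\dot B|\sqrt{\mathcal K}.\tag{B.11}$$
Projections can be moved across $\Delta$, because $\tilde P\Delta=\Delta\tilde Q$. If the derivative falls on a projection, the trace contains two factors $\Delta$. It can be cut cyclically into two pieces, each containing one $\Delta$ and one of $D_1,D_1^\top,B,B^\top$. Cauchy–Schwarz bounds it by $\mathcal K$. Otherwise, one such piece is paired with a differentiated factor of norm at most $3|\dot B|$. This proves (B.11).

Finally, $\dot B\tilde P=J\tilde P$, and so
$$|\dot P_1|^2\ge\tfrac12|\tilde PJ^\top\Gamma\tilde Q|^2-C\mathcal K,\qquad |\tilde PJ^\top\Gamma\tilde Q|^2\approx|J|^2/\nu.$$
By (B.1) and Young's inequality, the contribution of $|\dot B|\sqrt{\mathcal K}$ to the bracket in (B.9) is at most $(|J|^2+b_\ell)/(4\nu)+C\mathcal K$ in absolute value. Together with (B.10), this proves (B.7). ∎

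Let $\mathcal G_T\in\mathcal F_T$ be the event that steps $0,\dots,T-1$ are tame, times $1,\dots,T$ are regular, and the conclusions of Lemma B.1 hold at steps $1,\dots,T-1$. Successive conditioning gives $\mathbb P(\mathcal G_T)\ge(1-e^{-c'n})^T$.

**Lemma B.2.** *On $\mathcal G_T$ we have $\mathcal E_t\le C_\ell E_t$ for $t\le T$. If also $E_{T-1}\ge c'ne^{2\Lambda T}$ on $\mathcal G_T$ for every $T\ge2$, then (E$_\Lambda$) holds.*

*Proof.* By (A.2), with $\dot W_s=0$ for $s\le0$,
$$\mathcal E_t\le C_\ell\Big(n+\max_{1\le i\le\ell}|\dot W_{t-i}|^2\Big).$$
Suppose the first claim holds before time $t$. For small $\varepsilon_*$, (B.2) and (B.6) give $E_{s+1}\ge aE_s$ and $|\dot W_s|^2\le9E_s$ for $s<t$. The display then gives $\mathcal E_t\le C_\ell(1+9a^{-\ell})E_t$. This constant does not depend on the one in the induction hypothesis, so the induction closes.

Now condition on everything except $\bar v=\bar\xi_{T-1}^v\sim\mathcal N(0,I_k/N)$. This vector does not affect the first $T-1$ terms of the likelihood. It enters the last term only by translating $m_T^u$. Thus $\partial_\theta\mathcal L_{\rm EnKF}-b$ is a quadratic polynomial in $\bar v$, with quadratic part $\frac12\bar v^\top M\bar v$, where
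$$M=\Sigma_*^{-1}\dot\Sigma_*\Sigma_*^{-1},\qquad \Sigma_*=UU^\top+\rho^2I-\epsilon^2UY^\top(I+\epsilon^2YY^\top)^{-1}YU^\top,$$
with $U=U_T$ and $Y=Y_T^\ell$.

On $\mathcal G_T$ we have $\|\Sigma_*\|\le C$ and $\mathcal E_T\le C_\ell E_{T-1}$. Hence (B.6) gives $|M|\ge c\sqrt{E_{T-1}}$. The conditional standard deviation of the polynomial is at least
$$\frac{|M|}{\sqrt2\,N}\ge c'N^{-1/2}e^{\Lambda T}.$$
The Carbery–Wright inequality [15] states that a nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|f|\le s\|f\|_2)\le C\sqrt s$, with $C$ absolute. Apply it with $s=c\alpha^2$ and integrate over $\mathcal G_T$. ∎

## C Stability of the Mean

We regard the noise averages as known at time zero, since they are independent of all the $\omega_t$. For an $\mathcal F_s$-measurable vector $h_s$, put
$$h_t=\Phi_{s,t}h_s,\qquad \zeta_t=-(HX_t)^\top\Sigma_t^{-1}Hh_t.$$
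Both vectors are $\mathcal F_t$-measurable.

**Lemma C.1.** *For fixed $t-s\ge3\ell+3$, w.o.p. given $\mathcal F_s$,*
$$|\zeta_{t+1}|^2\le\beta\max_{0\le i\le\ell}|\zeta_{t-i}|^2,\qquad \beta=g+C\epsilon^2q^\ell+C_\ell\epsilon^3+\delta.\tag{C.1}$$

*Proof.* By Lemma A.2, we may assume that all steps from $s$ to $t+1$ are tame and all times from $s+\ell+2$ to $t+1$ are regular. By (B.3), $\tau_\ell\le Cq^\ell$ at time $t$. Since $h_{t+1}=A(h_t+X_t\zeta_t)$ and $A^{\ell+1}=0$,
$$h_{t+1}^u=V_t\zeta_t,\qquad |h_t|+|h_{t+1}|\le C_\ell\max_{0\le i\le\ell}|\zeta_{t-i}|.\tag{C.2}$$

At $\rho=0$, the elimination used for (A.5) gives
$$\zeta=-U^\dagger h^u-\epsilon^2B_\ell^\top(I+\epsilon^2B_\ell B_\ell^\top)^{-1}(h^\ell-Y^\ell U^\dagger h^u),$$
where $h^\ell$ is the $z^\ell$-block of $h$. So $P\zeta=-U^\dagger h^u$ and $|Q\zeta|\le C_\ell\epsilon^2|h|$, up to errors of size $C_\ell\rho|h|$. This applies at times $t$ and $t+1$.

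In the limiting step, $U^+=\tilde U(I+D)$ is independent of $VP$. Split $V\zeta=VP\zeta+VQ\zeta$ and apply Lemma A.1(1) to $VP$:
$$|(U^+)^\dagger V\zeta|^2\le n^{-1}|(U^+)^\dagger|^2|P\zeta|^2+C|Q\zeta|^2+\delta|\zeta|^2.$$
Since $U^+U^{+\top}\succeq\tilde U(I+D+D^\top)\tilde U^\top$, expansion of the inverse gives
$$|(U^+)^\dagger|^2\le|\tilde U^\dagger|^2-2\langle\tilde U^\dagger\tilde U^{\dagger\top},D\rangle+C|D|^2.$$
The contribution of $\epsilon B_\ell^\top\Gamma$ to the inner product is at most $\delta n$ w.o.p. The contribution of $\epsilon^2B_\ell^\top B_\ell$, and the term $|D|^2$, are at most $C\epsilon^2n\tau_\ell$. The remainder is at most $C_\ell\epsilon^3n$. Combining these bounds with Lemma A.1(2) and (C.2), and decreasing the tolerance, proves (C.1). ∎

**Lemma C.2.** *If (C.1) holds with $\beta$ bounded away from one from below, then (S) holds. Moreover, $\|\Phi_{s,t}h_s\|_p\le C_p'e^{-c'(t-s)}\|h_s\|_{2p}$ for large $n$.*

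*Proof.* Let $w_t\ge1$ be the smallest number such that all matrices in $\omega_t$ have norm at most $3w_t$, with $w_t=1$ for $t<0$. These variables are independent, equal one w.o.p., and have moments bounded uniformly in $n$. By (A.2) and (A.4),
$$\|X_t\|+\|K_t\|+\|A(I-K_tH)\|\le C'\prod_{i=0}^{\ell+1}w_{t-i}^2.$$

Divide time into blocks of length $r>3\ell+3$, with block 1 starting at $s$. Let $\Omega_i$ be the product of $w_t^{2\ell+4}$ over block $i$. Any $j$ consecutive steps in that block multiply $|h|$ by at most $C'^{\,j}\Omega_{i-1}\Omega_i$.

Given the past, w.o.p. $\Omega_i=1$ and (C.1)–(C.2) hold after the first $3\ell+3$ steps of the block. On this event, $|h|$ decays geometrically after that initial period. For a sufficiently large fixed $r$, the block then multiplies $|h|$ by at most $\Omega_{i-1}/4$. Set $\chi_i=1$ on this event and $\chi_i=4C'^{\,r}\Omega_i$ otherwise. Then $\chi_i\ge\Omega_i$, and
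$$|h_{s+jr}|\le4^{-j}\,\Omega_0\prod_{i=1}^j\chi_i^2\;|h_s|.$$
For each $p'$ and large $n$, Cauchy–Schwarz gives $\mathbb E[\chi_i^{p'}\mid\text{past}]\le1+C'_{p'}e^{-c'n}\le2$. Successive conditioning and Hölder's inequality, applied also to the final incomplete block, give the bound on $\Phi_{s,t}h_s$.

Applying this bound to the forcing terms in (A.3) yields
$$\|m_t\|_p\le C_p'\Big(1+\sum_{s<t}e^{-c'(t-s)}|y_s|\Big).$$
Young's convolution inequality gives $\sum_t\|m_t\|_p^2\le C_p'\mathcal D_T$. Finally,
$$|\log\mathcal N(y_t;Hm_t,\Sigma_t)|\le C'k(1+\|X_t\|)+\rho^{-2}|y_t-Hm_t|^2.$$
Summing the $L^p$ norms proves (S). ∎

## D Proof of Theorem 3.1

Take the range of $\nu$ to be $[3,4]$, so that $c$ and $C$ are absolute. Let $\ell\ge2$, and restrict further to $3\le\nu\le3+1/\ell$. Then $q^\ell$ is comparable to $2^{-\ell}$. Put $\sigma=\epsilon^22^{-\ell}$.

On $\mathcal G_T$, Lemma B.2 and (B.2) give, for small $\epsilon$ and $\delta$,
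$$(1-1/\ell)E_t\le E_{t+1}\le(1+1/\ell)E_t+Cn.$$
Since every $E_t$ is at least $n$, it follows that
$$\frac{cE_t}{1+i}\le E_{t-i}\le CE_t\qquad(0\le i\le\ell,\ i<t).$$

For $t\ge\ell+2$, follow the block that entered the delay at time $s=t-\ell$. By (B.3), the value of $\tau_j$ at time $s+j$ is comparable to $q^j$. We iterate (B.4) and (B.5). The accumulated errors are at most $C_\ell\varepsilon_*E_t$, which we can make an arbitrarily small multiple of $q^\ell E_t$. At time $t$ this gives
$$|J_\ell|^2\ge cq^\ell\sum_{j=0}^{\ell-1}E_{s+j}\ge cq^\ell(\log\ell)E_t,$$
$$b_\ell\le Cq^\ell\sum_{j=0}^{\ell-1}a^{\ell-1-j}E_{s+j}\le Cq^\ell E_t.$$

Insert these bounds in (B.7), with $\epsilon$ and $\delta$ so small that $C_\ell(\epsilon^3+\delta)\le\sigma$. Together with Lemma C.1, we obtain absolute constants $c_1,C_1,C_2>0$ such that
$$E_{t+1}\ge\big[2a+(c_1\log\ell-C_1)\sigma\big]E_t,\qquad \beta\le g+C_2\sigma.$$

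Choose $\ell$ with $c_1\log\ell\ge C_1+4C_2+1$. Then choose $\epsilon>0$ small enough for the preceding estimates and for $8C_2\sigma\le1/\ell$. Set
$$\nu_1=3+4C_2\sigma,\qquad \nu_2=3+8C_2\sigma.$$
For $\nu\in[\nu_1,\nu_2]$, we have $g\le1-2C_2\sigma$ and $2a\ge1-4C_2\sigma$. Hence
$$\beta\le1-C_2\sigma,\qquad E_{t+1}\ge(1+\sigma)E_t\quad(\ell+2\le t<T).$$
Lemma C.2 gives (S). Lemma B.2 gives (E$_\Lambda$) with $\Lambda=\frac12\log(1+\sigma)$. ∎

## E Proof of Theorem 3.2

Take $\ell=1$ and $\epsilon=0$, so that the $z$-blocks have no influence and can be discarded. With inflation, $U_{t+1}=\lambda V_tW_t+\theta\Xi_{t+1}$. Thus $U_t/\lambda$ follows the uninflated recursion with parameters $\theta/\lambda$ and $\rho/\lambda$. Appendix B applies, up to constant factors.

The relation $h_{t+1}^u=V_t\zeta_t$ is unchanged, while $U^\dagger$ is divided by $\lambda$. The proof of Lemma C.1 therefore gives $\beta=g/\lambda^2+\delta$. This is bounded away from one from below for $\nu$ near $\nu_0$ and small $\delta$, so (S) holds.

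On $\mathcal G_T$, we have $n\le E_1\le C'n$ and $|E_{t+1}-2aE_t-\kappa n|\le C\delta E_t$. Since $2a=e^{2\Lambda_0}$ at $\nu=\nu_0$, small $\delta$ and $\theta_0$ give
$$c'ne^{2(\Lambda_0-\delta_0)t}\le E_t\le\overline E:=C'ne^{2T\max\{\Lambda_0+\delta_0,\,0\}}\qquad(t\le T).$$
The lower bound and Lemma B.2 complete part 1.

For part 2, differentiate (A.3):
$$\dot m_{t+1}=A(I-K_tH)\dot m_t+A\dot K_t(y_t+\bar\gamma_t-Hm_t)+\dot S_\theta\bar\xi_{t+1}.$$
On $\mathcal G_{t+1}$ we have $\|\dot K_t\|\le C'\overline E^{1/2}$. Multiplying the forcing term by $\mathbf 1_{\mathcal G_{t+1}}$ preserves its measurability and does not change the solution on $\mathcal G_T$. Lemma C.2 and Young's convolution inequality give
$$\sum_{t\le T}\|\mathbf 1_{\mathcal G_T}\dot m_t\|_2^2\le C'\overline E\,\mathcal D_T.$$
On $\mathcal G_T$, the derivative of the $t$-th likelihood term is at most
$$C'\overline E^{1/2}\big(k+|y_t-Hm_t|^2\big)+C'|y_t-Hm_t|\,|\dot m_t|$$
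in absolute value. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal G_T}|\partial_\theta\mathcal L_{\rm EnKF}|]\le C'\overline E^{1/2}\mathcal D_T$. Markov's inequality completes the proof. ∎

## F Proofs of Corollary 3.3 and Proposition 3.4

Constants in this appendix are as in Section 3.

*Proof of Corollary 3.3.* Let $\mathcal S$ be the set of $\theta\in[0,\theta_0]$ at which
$$|\mathcal L_{\rm EnKF}|\le M_0:=C\mathcal D_T/\alpha,\qquad |\partial_\theta\mathcal L_{\rm EnKF}|\ge M_1:=c\alpha^2N^{-1/2}e^{\Lambda T}.$$
Each $\theta$ lies outside $\mathcal S$ with probability at most $2\alpha+Te^{-cN}$. By Fubini's theorem and Markov's inequality, $\mathcal S$ has measure at least $\theta_0/2$ with the stated probability.

On that event the objective is analytic and nonconstant, so it has finitely many maximal intervals of monotonicity. Each meets $\mathcal S$ in measure at most $2M_0/M_1$. There are thus at least $\theta_0M_1/(4M_0)$ such intervals, and at least half as many local maxima.

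For part 2, the objective depends on $\theta$ only through the $kNT$ Gaussian coordinates of the vectors $\theta\xi_t^{u,i}$. It and its derivative grow at most polynomially in the noise, so we may differentiate under the expectation. Differentiating the Gaussian density gives
$$\mathbb E\,\partial_\theta\mathcal L_{\rm EnKF}=\theta^{-1}\mathbb E\Big[\mathcal L_{\rm EnKF}\sum_{t,i}\big(|\xi_t^{u,i}|^2-k\big)\Big].$$
Apply Cauchy–Schwarz and (S). ∎

*Proof of Proposition 3.4.* With $M=(I+XX^\top)^{-1}$, the analysis step is $X^a=MX+(I-M)G$. Put $B=\dot XX^\top$. Then
$$\dot X^a=M\big[\dot X+(B+B^\top)M(G-X)\big].$$
Since $\mathbb EG=0$ and $\mathbb EGG^\top=I$,
$$\mathbb E_G\big[\dot X^a\dot X^{a\top}\big]=M\big[\dot X\dot X^\top+B^\top MB-BMB^\top\big]M.$$
Use the singular bases of $X$, and put $\mu_i=(1+s_i^2)^{-1}$, extending the singular values $s_i$ by zeros. Taking traces gives
$$\mathbb E_G|\dot X^a|^2=\sum_{i,j}\mu_i\mu_j(1+\mu_i-\mu_j)\dot X_{ij}^2\le|\dot X|^2,$$
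because each coefficient is at most $\mu_j(2-\mu_j)\le1$.

Since $\|AM\|\le\|A\|<1$, all moments of $X_t$ are bounded in $t$. Therefore $\|\dot X_{t+1}\|_2\le\|A\|\|\dot X_t\|_2+C$, and $\sup_t\|\dot X_t\|_2<\infty$.

Write $\mathcal D=\sum_t(1+|y_t|^2)$. The same contraction in (A.3) gives $\sum_t\|m_t\|_p^2\le C_p\mathcal D$. Differentiating (A.3), and using $|\dot M|\le|\dot X|$ and Hölder's inequality, gives $\sum_t\|\dot m_t\|_{3/2}^2\le C\mathcal D$. The derivative of the $t$-th likelihood term is at most
$$C|\dot X_t|\big(1+|y_t-m_t|^2\big)+|y_t-m_t|\,|\dot m_t|$$
in absolute value. Hölder's inequality and summation finish the proof. ∎
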